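\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\avg}{avg}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb E}

\title{Inference on the subspheres model with data near the axis\\ and many directions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Concentric subspheres are fitted by least squares to $n$ observations of $K$ directions each. Jung (2016) obtained asymptotic normality for fixed $K$, assuming that no data fall near the common axis. We show that this assumption can be deleted, because minimality of the axis forces the reciprocal distance from it to be integrable. We then prove a Berry--Esseen bound for the axis with a constant free of $n$ and $K$. For independent directions and three of the four usual losses, it gives normality at rate $\sqrt{nK}$ even when $n=2$. The fourth loss needs $K=o(n)$. The bound is a truncated inverse moment. It is attained, and it tends to zero exactly when the normal approximation holds.
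\end{abstract}

\section{Introduction}

Directions attached to a rotating body move along concentric circles of the unit sphere. Schulz et al.\ (2015) used this fact to estimate the axis of a rotational deformation. The same fit on $\mathbb S^m$, $m\ge2$, is the basic step of principal nested spheres (Jung, Dryden and Marron, 2012).

Let $X_{ij}\in\mathbb S^m$ be direction $j\le K$ of observation $i\le n$, where $n\ge2$. Write $d(x,c)=\arccos(x^\top c)$, and $\avg$ for an arithmetic mean. For a loss $\ell$, the estimator of the axis and the radii is any measurable choice
\begin{equation}\label{est}
(\hat c,\hat r)\in\operatorname*{argmin}_{c\in\mathbb S^m,\ r\in[0,\pi]^K}\ \avg_{i,j}\ \ell\{d(X_{ij},c),r_j\}.
\end{equation}
Let $c_0$ be the population axis. Theorem 3 of Jung (2016) states that \eqref{est} is asymptotically normal for fixed $K$. Except for one smooth loss, it requires that
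\begin{itemize}
\item[(A1)] some neighborhood of $\{c_0,-c_0\}$ has probability zero under every $X_{ij}$.
\end{itemize}
This excludes von Mises--Fisher errors, and all other errors of full support. Corollary 4 there lets $K$ grow only after $n$ has gone to infinity. Neither result gives a rate.

We remove these restrictions. The following proposition summarizes our results for the intrinsic loss $\ell(t,r)=(t-r)^2/2$. Here $s_{ij}$ is the distance from $X_{ij}$ to $\{c_0,-c_0\}$, and $\hat v$ represents $\hat c$ in normal coordinates at $c_0$.

\begin{prop}
Let the observations be i.i.d.
\begin{enumerate}
\item[i)] Fix $K$, and suppose that the population subspheres are unique, with radii in $(0,\pi)$. Then $\E s_{ij}^{-1}<\infty$ and the expected Hessian of the loss exists. If it is nonsingular, $(\hat c,\hat r)$ is asymptotically normal.
\item[ii)] Suppose that the $K$ directions are independent and that the nondegeneracy conditions (R2)--(R4) below hold with constant $\lambda$. With $H,\Sigma$ as in \eqref{HS} and $\delta=(nK)^{-1/2}$, for all $n\ge2$ and $K\ge1$,
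\[
\sup_{\mathcal A\ \mathrm{convex}}\bigl|P(\sqrt{nK}\,H\hat v\in\mathcal A)-N(0,\Sigma)(\mathcal A)\bigr|
\le C(m,\lambda)\avg_j\E\frac{\delta}{s_{1j}(s_{1j}+\delta)} .
\]
\item[iii)] As $nK\to\infty$ with $m,\lambda$ fixed, the left side tends to zero if and only if the right side does.
\end{enumerate}
\end{prop}

Jung's proof rests on the limit theorem of Huckemann (2011) for generalized Fr\'echet means. Huckemann and Eltzner (2018) extend that theory to nested spheres, again under almost sure twice differentiability. Theorem 5.23 of van der Vaart (1998) and the theorem of Eltzner and Huckemann (2019) allow nonsmooth losses, but assume an expansion of the population criterion. For ordinary Fr\'echet means, Hotz, Le and Wood (2024) and Nakabayashi (2026) allow mass near the cut locus, under regularity conditions on the law or on the Fr\'echet function. These are limit theorems for a parameter of fixed dimension. In our model the expansion is automatic, and the number of radii is unrestricted.

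The idea that a minimizer repels mass from the singularities of the loss is taken from Le and Barden (2014) and Lytchak and Huckemann (2025). They show that the cut locus of a Fr\'echet mean is a null set, the latter by a Laplacian argument. We need a quantitative form of this idea. For the related planar problem, see Chernov (2010).

\section{Fitting concentric subspheres}

We use the four losses of Jung (2016), each divided by two. Three of them are \emph{quadratic}, meaning that $\ell(t,r)=\{\psi(t)-\psi(r)\}^2/2$.
\begin{center}
\begin{tabular}{ll}
Name & Definition\\ \hline
Intrinsic & $\psi(t)=t$\\
Naive extrinsic (``naive'') & $\psi(t)=2\sin(t/2)$\\
Slicing & $\psi(t)=-\cos t$\\
Extrinsic & $\ell(t,r)=1-\cos(t-r)$
\end{tabular}
\end{center}
Put $d_{ij}(c)=d(X_{ij},c)$. Let $z_{ij}=\psi(d_{ij})$ for a quadratic loss, and $z_{ij}=(\cos d_{ij},\sin d_{ij})$ for the extrinsic loss. Let $\bar z_j=\avg_i z_{ij}$. Eliminating the radii from \eqref{est} shows that $\hat c$ minimizes $\hat F$, where
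\begin{align*}
\hat F&=\avg_{j,\,i\ne i'}\tfrac14(z_{ij}-z_{i'j})^2,& F&=\E\hat F &&\text{(quadratic losses)},\\
\hat F&=\avg_j(1-|\bar z_j|),& F&=\avg_j(1-|\E\bar z_j|)&&\text{(extrinsic loss)}.
\end{align*}
For i.i.d.\ observations, $F(c)$ is in both cases the expected loss minimized over the radii. Its minimizers are then the axes of the population Fr\'echet means. Thus a quadratic loss has an exactly unbiased profile criterion, and this is why it escapes the incidental parameter problem of Neyman and Scott (1948).

\section{Main Results}

\subsection{The sampling scheme and the distance to the axis}

We always assume the following.
\begin{itemize}
\item[(R1)] The indices $j$ are split into $B$ blocks, each of size at most $2K/B$. The $N=nB$ \emph{units} $(X_{ij}:j\in\text{block }b)$, for $i\le n$ and $b\le B$, are independent. For the extrinsic loss, the law of $X_{ij}$ does not depend on $i$.
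\end{itemize}
The case $B=1$ allows any dependence among the directions, as in Jung's theorem. The case $B=K$ is that of independent directions.

Let $c_0$ minimize $F$. All losses but the naive one are invariant under $(c,r)\mapsto(-c,\pi-r)$. For those we identify the two pairs and put $\dist(c)=\min_\pm d(c,\pm c_0)$. For the naive loss we put $\dist(c)=d(c,c_0)$. Let $s(x)=\dist(x)$, except that $s\equiv1$ for the slicing loss, and let $s_{ij}=s(X_{ij})$.

Functions of $c$ are read in normal coordinates $c=\Exp v$ at $c_0$. Derivatives without an argument are taken at $v=0$. Choose the representative $\hat c=\Exp\hat v$ with $|\hat v|=\dist(\hat c)$, and put $T=\sqrt N\hat v$. The score is $S=\sqrt N\,\nabla\hat F$ for a quadratic loss. For the extrinsic loss, let $r_j$ be the polar angle of $\E z_{1j}(0)$, and put
\[
S=\sqrt N\avg_{i,j}\ \sin(d_{ij}-r_j)\Bigl[\nabla d_{ij}-\frac{\E\{\cos(d_{1j}-r_j)\nabla d_{1j}\}}{\E\cos(d_{1j}-r_j)}\Bigr].
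\]
Theorem \ref{main}(i) shows that these derivatives exist almost surely. Let $\Sigma=\Cov S$. For a constant $\lambda>0$, the nondegeneracy conditions are:
\begin{itemize}
\item[(R2)] $\E s_{ij}\ge\lambda$ for all $i,j$;
\item[(R3)] $F(c)-F(c_0)\ge\lambda\dist(c)^2$ for all $c$;
\item[(R4)] $\Sigma\succeq\lambda I$.
\end{itemize}
Condition (R2) says only that no direction is concentrated on the axis. For a fixed law, (R3) means that the axis is unique and the Hessian is nonsingular. Finally, put
\[
\delta=N^{-1/2},\qquad \omega=\avg_{i,j}\E\frac{\delta}{s_{ij}(s_{ij}+\delta)},\qquad
\gamma=\begin{cases}0&\text{(quadratic losses)},\\ \sqrt{B/n}&\text{(extrinsic loss)}.\end{cases}
\]

\subsection{Asymptotic normality and its rate}

Write $d_{\rm cv}$ for the largest difference between the probabilities that two laws give to a convex set.

\begin{thm}\label{main}
Take any of the four losses and assume (R1) and (R2). The constants $C$ below depend only on $m$ and $\lambda$.
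\begin{enumerate}
\item[i)] We have $\avg_{i,j}\E s_{ij}^{-1}\le C$. There is a symmetric matrix $H$, with $\|H\|\le C$, such that $F(v)=F(0)+\frac12v^\top Hv+o(|v|^2)$.
\item[ii)] If (R3) holds, then $\E\min(1,|HT+S|)\le C(\omega+\gamma)$.
\item[iii)] If (R3) and (R4) hold, then
\[
\Delta:=d_{\rm cv}\{HT,\,N(0,\Sigma)\}\le C(\omega+\gamma).
\]
\item[iv)] Take any sequence of models satisfying (R1)--(R4), with the same loss, $m$ and $\lambda$, such that $N\to\infty$ and $\gamma\to0$. Then $\Delta\to0$ if and only if $\omega\to0$.
\end{enumerate}
\end{thm}

The first corollary is Jung's limit theorem with (A1) deleted and a rate added. Let the observations be i.i.d.\ copies of a fixed $X\in(\mathbb S^m)^K$, and take $B=1$. Given a minimizer $(c_0,r)$ of the expected loss, put
\[
f(x,\theta)=\avg_j\ell\{d(x_j,\Exp v),r_j+w_j\},\qquad \theta=(v,w),\qquad \hat\theta=(\hat v,\hat r-r).
\]

\begin{cor}\label{fixed}
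Suppose that $(c_0,r)$ is the unique minimizer, up to the identification above, and that $r\in(0,\pi)^K$. Then $A=\E D^2f(X,0)$ and $V=\Cov\nabla f(X,0)$ exist. If $A$ is nonsingular, then
\begin{equation}\label{clt}
\sqrt n\,A\hat\theta\longrightarrow N(0,V)\quad\text{in distribution}.
\end{equation}
If $V$ is also nonsingular, the error in $d_{\rm cv}$ is $O(\omega)$, and $\omega\to0$.
\end{cor}

Other smooth charts follow by the delta method. Nonsingularity of $A$ is not listed in Jung's theorem, but Theorem \ref{sharp}(iii) shows that it is needed there too.

The second corollary replaces the sequential limit by a bound valid for all $n$ and $K$. Put $e_j=z_{1j}-\E z_{1j}$ and $g_j=\nabla z_{1j}-\E\nabla z_{1j}$.

\begin{cor}\label{joint}
Take a quadratic loss, i.i.d.\ observations and independent directions, so that $N=nK$. Assume (R2)--(R4). Then
\begin{equation}\label{HS}
\begin{split}
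H&=\avg_j\E(g_jg_j^\top+e_jD^2z_{1j}),\\
\Sigma&=\avg_j\Bigl[\Cov(e_jg_j)+\frac{\E e_j^2\,\E g_jg_j^\top+\E(e_jg_j)\E(e_jg_j)^\top}{n-1}\Bigr].
\end{split}
\end{equation}
If $\avg_jP(s_{1j}\le t)\le Lt^a$ for all $t>0$, then for all $n\ge2$ and $K\ge1$,
\[
\Delta\le C(m,\lambda,L,a)\times
\begin{cases}(nK)^{-(a-1)/2},&1<a<2,\\ (nK)^{-1/2}\log(nK),&a=2,\\ (nK)^{-1/2},&a>2.\end{cases}
\]
Uniformly bounded densities give $a=m$.
\end{cor}

The centering of $g_j$ is the price of estimating the radii, and it persists as $K\to\infty$. So \eqref{HS} differs in general from the axis blocks of $A$ and $V$, which are the matrices used in the proof of Jung's Corollary 4.

\subsection{Sharpness}

\begin{thm}\label{sharp}
In the following examples all $X_{ij}$ are i.i.d.
\begin{enumerate}
\item[i)] Let $\nu$ be any probability measure on $(0,\pi/8]$ with $\int t^{-1}d\nu\le L<\infty$. Take the intrinsic loss and $K=1$. There is a law satisfying (R2)--(R4) with $\lambda=\lambda(m,L)$, under which the law of $s_{11}$ on $(0,\pi/8]$ is $\nu$ times a positive constant depending only on $m,L$, and
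\[
\liminf_{n\to\infty}\ (\Delta+\delta)/\omega>0 .
\]
\item[ii)] Take the extrinsic loss and $B=K$. There are a law satisfying (A1) and (R2)--(R4), and a vector $\beta\ne0$, such that $HT\to N(\sqrt\tau\,\beta,\Sigma)$ in distribution when $n\to\infty$ and $K/n\to\tau\in(0,\infty)$.
\item[iii)] Take the intrinsic loss, $m=2$ and $K=1$. There is a law satisfying (A1), with a unique population circle, for which $A$ is singular and $V$ is not. Then \eqref{clt} fails.
\end{enumerate}
\end{thm}

By part (i), the first two rates of Corollary \ref{joint} cannot be improved under its hypotheses, and convergence for a fixed law can be arbitrarily slow. If $\nu$ puts mass $\delta$ at $\delta$ and the rest at $\pi/8$, then $\omega$ stays away from zero while $\lambda$ stays fixed. So both alternatives in Theorem \ref{main}(iv) occur. The bias in part (ii) is of the kind known for nonlinear panels (Hahn and Newey, 2004).

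\begin{remark}
In a rigid rotation model, $X_{ij}=R_iY_{ij}$, with independent $Y_{ij}$ and random rotations $R_i$ independent of them. The directions are then dependent. Given the $R_i$, however, (R1) holds with $B=K$ for the quadratic losses, and Theorem \ref{main} can be applied conditionally. The target is the minimizer of the conditional criterion. Here, as in the rest of the paper, $c_0$ is a least-squares axis and need not be the physical one.
\end{remark}

\begin{remark}
Berry--Esseen bounds for perturbed sums of independent variables are due to Chen and Shao (2007), Shao and Zhang (2022), and Cai, Yang and Zhang (2026). Our score has a degenerate quadratic part, which is not negligible for small $n$. Treating whole blocks as the summands would give the rate $B^{-1/2}$ rather than $N^{-1/2}$. Lemma \ref{normal} instead combines a theorem of Fang and R\"ollin (2015) with conditioning on part of the sample, a device familiar from $U$-statistics (Callaert and Janssen, 1978). We do not track the dependence on $m$.
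\end{remark}

\section{Technical details}

\subsection{Preliminary bounds}

Matrix norms are Frobenius norms. Note that $\omega\ge\delta/C$. Put $\sigma=\sigma_{jii'}=\min(s_{ij},s_{i'j})$. A nonnegative decreasing function of $\sigma$ is at most the sum of its values at $s_{ij}$ and $s_{i'j}$.

If $W=\avg_{j,i\ne i'}\varphi_{jii'}(X_{ij},X_{i'j})$, then
\begin{equation}\label{var}
\E|W-\E W|^2\le 8\delta^2\avg\E|\varphi_{jii'}|^2 .
\end{equation}
Indeed, each term shares a unit with a fraction at most $(2/B)(4/n)$ of the terms, and is independent of each of the others.

Call a function $f$ on the unit ball \emph{$\sigma$-regular} if $f$ and its Lipschitz constant are bounded by $C$, and $\|D^pf(v)\|\le C\sigma^{1-p}$ for $p=2,3$ and $|v|\le\sigma/2$. Products of such functions are $\sigma$-regular. The function $z_{ij}$ is $s_{ij}$-regular, by the homogeneity of the Euclidean norm and the identities
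\begin{equation}\label{id}
d(x,c)=2\arcsin\frac{|x-c|}2=\pi-2\arcsin\frac{|x+c|}2,\qquad \sin d(x,c)=\frac{|x-c|\,|x+c|}2 .
\end{equation}
Put $f^\circ(v)=f(v)-f(0)-v^\top\nabla f$, and let $\Lip_\rho$ be the Lipschitz constant on $\{|v|\le\rho\}$, $\rho\le1$. If $f$ is $\sigma$-regular, then
\begin{align}
\Lip_\rho(f^\circ)&\le C\rho/(\sigma+\rho),\label{a}\\
\Lip_\rho(f^\circ-\tfrac12v^\top D^2f\,v)&\le C\rho^2/\{\sigma(\sigma+\rho)\},\label{b}\\
\Lip_\rho(f^\circ-\tfrac12 1_{\sigma>\delta}\,v^\top D^2f\,v)&\le C(\rho+\delta)^2/(\sigma+\delta)^2.\label{c}
\end{align}
For \eqref{a} and \eqref{b}, use Taylor's theorem if $\rho\le\sigma/2$, and bound the terms separately otherwise. Then \eqref{c} follows from \eqref{b} if $\sigma>\delta$, and from \eqref{a} if $\sigma\le\delta$.

Next we put all four losses in one form. There are $U=\avg_{j,i\ne i'}k_{jii'}$ and $Q\ge0$, where $k=k_{jii'}$ is a $\sigma$-regular function determined by $(X_{ij},X_{i'j})$, such that
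\begin{equation}\label{U}
\begin{gathered}
\E U(v)=F(v)+O(|v|^3),\qquad \Lip_\rho(\hat F-U)\le C(Q+\rho^2),\\
|\nabla U-\delta S|\le CQ,\qquad \E Q\le C\gamma\delta .
\end{gathered}
\end{equation}
We use this only after showing that $s_{ij}>0$ almost surely. For a quadratic loss, take $U=\hat F$ and $Q=0$.

For the extrinsic loss, let $\mu_j=\E z_{1j}(0)$. By (R2), $|\mu_j|\sin r_j=\E\sin d_{1j}\ge2\lambda/\pi$. Let $\Psi_j$ be the second-order Taylor polynomial of $\Psi(z)=1-|z|$ at $\mu_j$. Its gradient there is $-(\cos r_j,\sin r_j)$, and its Hessian is $M_j=-u_ju_j^\top/|\mu_j|$, where $u_j=(-\sin r_j,\cos r_j)$. Take
\begin{align*}
k_{jii'}&=\tfrac12\{\Psi_j(z_{ij})+\Psi_j(z_{i'j})\}-\tfrac14(z_{ij}-z_{i'j})^\top M_j(z_{ij}-z_{i'j}),\\
Q&=n^{-1}+\avg_j\bigl\{|\bar z_j(0)-\mu_j|^2+\|\nabla\bar z_j-\E\nabla\bar z_j\|^2\bigr\}.
\end{align*}
Then $\E U=\avg_j\Psi_j(\E\bar z_j)$, and $U-\avg_j\Psi_j(\bar z_j)$ has Lipschitz constant $O(1/n)$. Also $\Psi-\Psi_j$ has Lipschitz constant at most $Cy^2$ on $\{|z-\mu_j|\le y\}$, for every $y>0$. These facts give the first line of \eqref{U}. The derivative of $\Psi_j(\bar z_j)$ at $0$ is $\{\nabla\Psi(\mu_j)+M_j(\bar z_j-\mu_j)\}^\top\nabla\bar z_j$. Replacing $\nabla\bar z_j$ by its mean in the second product gives the $j$th term of $\delta S$. This gives the third bound. The last holds because $\gamma\delta=1/n$.

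\subsection{Proof of Theorem \ref{main}(i)}

Let $a_{ij}(v)=\E\{z_{ij}(v)-z_{ij}(0)\}$, so that $|a_{ij}(v)|\le|v|$. For a quadratic loss, define $r_{ij}$ by $\psi(r_{ij})=\avg_{i':\,i'\ne i}\E z_{i'j}(0)$. For the extrinsic loss let $r_{ij}=r_j$. Expanding the square, or $\Psi$, gives
\begin{equation}\label{split}
F(v)-F(0)=\avg_{i,j}\E\bigl[\ell\{d_{ij}(v),r_{ij}\}-\ell\{d_{ij}(0),r_{ij}\}\bigr]+R(v).
\end{equation}
Here $R=-\frac12\avg_{j,i\ne i'}a_{ij}a_{i'j}$ in the first case, and $R=\frac12\avg_ja_{1j}^\top M_ja_{1j}+O(|v|^3)$ in the second. In both cases $|R(v)|\le C|v|^2$.

Put $q^\pm(v)=|x\mp\Exp v|$. We can write
\begin{equation}\label{cone}
\ell\{d(x,\Exp v),r_{ij}\}=\chi_{ij}(x,v)-b_{ij}^+q^+(v)-b_{ij}^-q^-(v),
\end{equation}
where $\chi_{ij}(x,\cdot)$ has uniformly bounded and uniformly Lipschitz derivatives up to order two. The pair $(b_{ij}^+,b_{ij}^-)$ is
\[
(r_{ij},\pi-r_{ij}),\qquad(\psi(r_{ij}),0),\qquad(0,0),\qquad(\sin r_j,\sin r_j)
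\]
for the intrinsic, naive, slicing and extrinsic losses, in that order. Indeed, by \eqref{id} the loss is a power series in $q^\pm$ where $q^\pm$ is small. We have removed its linear term, and $|y|^3$ has Lipschitz second derivatives. By (R2), each coefficient not listed as $0$ is at least $2\lambda/\pi$.

For $0<t\le1$, let $\mathcal M_tf$ be $2m/t^2$ times the mean of $f(v)-f(0)$ over $|v|=t$. Let $\mathcal M_0f$ be its limit as $t\to0$, which is $\tr D^2f$ for smooth $f$. The mean of $\Exp v$ over $|v|=t$ is $c_0\cos t$, so convexity of the norm gives $\mathcal M_tq^\pm\ge-m$. The radial Laplacian $\partial_d^2+(m-1)\cot d\,\partial_d$, applied to $q=2\sin(d/2)$, gives
\begin{equation}\label{lap}
\mathcal M_0q^\pm=\frac{m-1}{q^\pm(0)}-\frac{2m-1}4\,q^\pm(0).
\end{equation}
This remains true, with value $+\infty$, when $q^\pm(0)=0$.

Since $c_0$ is a minimizer, $\mathcal M_tF\ge0$. So \eqref{split} and \eqref{cone} give $\avg\E\sum_\pm b^\pm\mathcal M_tq^\pm\le C$. Fatou's lemma, \eqref{lap} and $m\ge2$ yield $\avg\E\sum_\pm b^\pm/q^\pm(0)\le C$. As $q^\pm(0)\ge(2/\pi)\,d(x,\pm c_0)$ and $q^\pm(0)\le d(x,\pm c_0)$, this is the bound $\avg\E s_{ij}^{-1}\le C$. For the slicing loss that bound is trivial.

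Now \eqref{b}, \eqref{U} and dominated convergence give a second-order expansion of $F$, with gradient $\E\nabla U$ and Hessian $H=\E D^2U$. We have $\|H\|\le C\avg\E\sigma^{-1}\le C$. The gradient vanishes by minimality. \qed

\medskip
In particular $\E S=\sqrt N\,\nabla F=0$. Changing one unit changes $S$ by at most $C\delta$. The bounded differences inequality therefore gives $\E|S|^4\le C$.

\subsection{Two lemmas}

With averages over $j$ and $i\ne i'$, define
\[
\hat H=\avg 1_{\sigma>\delta}D^2k,\qquad \hat\kappa=\avg\frac{\delta}{(\sigma+\delta)^2},\qquad \hat J=\avg\frac1{\sigma+\delta}.
\]
Put $\eta=\avg_{i,j}\E\,\delta(s_{ij}+\delta)^{-2}$, so that $\eta\le\omega\le C$. From \eqref{var} and Theorem \ref{main}(i),
\begin{equation}\label{mom}
\begin{gathered}
\E\hat\kappa\le2\eta,\qquad \E\hat J\le C,\qquad \|\E\hat H-H\|\le C\omega,\\
\Var\hat\kappa+\Var\hat J+\E\|\hat H-\E\hat H\|^2\le C\delta^2\avg\E(\sigma+\delta)^{-2}\le C\delta\omega .
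\end{gathered}
\end{equation}

\begin{lem}\label{expand}
Under (R1)--(R3) there is an event $\Omega$, with $P(\Omega^c)\le C(\delta+\gamma)$, on which
\[
|\hat v|\le\tfrac14,\qquad |T|\le C(1+|S|),\qquad |S+\hat HT|\le C\{(1+|S|^2)\hat\kappa+Q/\delta\}.
\]
\end{lem}

\begin{proof}
Fix $\rho_0\le1/4$ so small that each of the two $O(|v|^3)$ errors arising from the first line of \eqref{U} is at most $\lambda|v|^2/4$ for $|v|\le\rho_0$. We may assume $\delta<\rho_0$.

The functions $\hat F$ and $F$ are $C$-Lipschitz on the sphere, and $\E\{\hat F(c)-F(c)\}^2\le C(\delta^2+\gamma\delta)$ for each $c$. Chebyshev's inequality on a fixed finite net, together with (R3), gives
\begin{equation}\label{cons}
P(|\hat v|>\rho_0)\le C(\delta^2+\gamma\delta).
\end{equation}
By \eqref{mom} and \eqref{U}, we have $\hat J\le\E\hat J+1$ and $Q\le\delta$ outside an event of probability $C(\delta+\gamma)$. Discard these exceptional events.

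Let $\rho=2^{-p}\rho_0\ge\delta$, with $p\ge0$ an integer. By \eqref{a} and \eqref{var},
\begin{equation}\label{shell}
\Lip_\rho(U^\circ)\le C\rho\hat J,\qquad \Var U^\circ(v)\le C\delta^2\rho^4\avg\E(\sigma+\rho)^{-2}\le C\delta^2\rho^3\quad(|v|\le\rho).
\end{equation}
Take a net of the ball of radius $\rho$ whose mesh is a small fixed multiple of $\rho$. It has at most $C$ points. Chebyshev's inequality shows that $|U^\circ-\E U^\circ|\le\lambda\rho^2/16$ on the whole ball, outside a further event of probability $C\delta^2/\rho$. These probabilities sum over $\rho$ to at most $C\delta$. Let $\Omega$ be what remains. On $\Omega$, by \eqref{U} and (R3),
\[
\hat F(v)-\hat F(0)\ge\tfrac14\lambda|v|^2-|v|\,\delta(|S|+C)\qquad(\delta\le|v|\le\rho_0).
\]
Since $\hat F(\hat v)\le\hat F(0)$, we get $|T|\le C(1+|S|)$.

By \eqref{c}, \eqref{U} and $\hat\kappa\ge\delta/C$, the difference between $\hat F(v)$ and the polynomial $\delta S^\top v+\frac12v^\top\hat Hv$ has $\Lip_\rho\le C\{(\rho+\delta)^2\hat\kappa/\delta+Q\}$. At the local minimizer $\hat v$ of $\hat F$, the gradient of the polynomial is bounded by this constant for every $\rho>|\hat v|$. Dividing by $\delta$ gives the last claim.
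\end{proof}

\begin{lem}\label{normal}
Let $\xi_1,\dots,\xi_N$ be independent and let $\delta=N^{-1/2}$. Let
\[
S=\sum_\alpha g_\alpha(\xi_\alpha)+\sum_{\alpha<\beta}h_{\alpha\beta}(\xi_\alpha,\xi_\beta)\in\mathbb R^p
\]
have mean zero and covariance $\Sigma\succeq\lambda I$. Suppose that $\|g_\alpha\|_\infty+\sum_{\beta\ne\alpha}\|h_{\alpha\beta}\|_\infty\le L\delta$ for each $\alpha$, where $h_{\beta\alpha}$ means $h_{\alpha\beta}$. Let $Y\ge0$ be a finite sum of integrable terms, each depending on at most $q$ of the $\xi_\alpha$. If $P(|W-S|>Y)\le\varepsilon$, then
\[
d_{\rm cv}\{W,N(0,\Sigma)\}\le C(p,q,L,\lambda)(\delta+\E Y)+\varepsilon .
\]
\end{lem}

\begin{proof}
By Hoeffding's decomposition, and at the cost of a constant factor in $L$, we may assume that the $g_\alpha$ are centered and the $h_{\alpha\beta}$ are degenerate.

\emph{Step 1: the case $W=S$.} Standardize so that $\Sigma=I$. We use Theorem 2.1 of Fang and R\"ollin (2015), which states the following. Suppose that $\E G^\top\{\varphi(S')-\varphi(S)\}=\E S^\top\varphi(S)$ for all $\varphi:\mathbb R^p\to\mathbb R^p$ for which the expectations exist. Suppose that $|G|\le a$ and that $D=S'-S$ has $|D|\le b$. Then
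\[
d_{\rm cv}\{S,N(0,I)\}\le C_p\bigl\{a\E|D|^2+b+(aV_1)^{1/2}+V_2+V_3^{1/2}\bigr\}.
\]
Here $V_1^2,V_2^2,V_3^2$ are the variances, summed over the entries, of the conditional expectations of $|D|^2$, $G\otimes D$ and $G\otimes D\otimes D$, given any $\sigma$-field for which $S$ is measurable.

Resample one uniformly chosen $\xi_\alpha$, and mark the new values by primes. Let $\tilde S=\sum g_\alpha+\frac12\sum h_{\alpha\beta}$ and $G=\frac N2(\tilde S'-\tilde S)$. Since $\E(\tilde S'-\tilde S\mid\xi)=-S/N$, exchangeability gives the required identity. We may take $a=C/\delta$ and $b=C\delta$.

Changing $\xi_\beta$ alters the values of $D$ and $G/N$ belonging to the index $\alpha$ by at most $C\|h_{\alpha\beta}\|_\infty$ if $\alpha\ne\beta$, and by at most $C\delta$ if $\alpha=\beta$. These bounds sum over $\alpha$ to $C\delta$. So the three conditional expectations given $\xi$ change by at most $C\delta^4$, $C\delta^2$ and $C\delta^3$. The Efron--Stein inequality gives $V_1\le C\delta^3$, $V_2\le C\delta$ and $V_3\le C\delta^2$. Hence $d_{\rm cv}\{S,N(0,\Sigma)\}\le C\delta$.

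\emph{Step 2: conditioning.} We may assume that $\delta$ is small. Split the indices into groups $I_0,\dots,I_q$, and let $\mathcal F_l$ be generated by the $\xi_\alpha$ with $\alpha\notin I_l$. Put $\Gamma_l=\Cov(S\mid\mathcal F_l)$. Then $\E\Gamma_l$ is the sum of the covariances of those $g_\alpha$ and $h_{\alpha\beta}$ that have an index in $I_l$.

If the indices are assigned to groups independently and uniformly, this sum has mean $\succeq\Sigma/(q+1)$. Reassigning one index changes it by at most $C\delta^2$, so its standard deviation is $O(\delta)$. We can therefore fix groups with $\E\Gamma_l\succeq\lambda I/(2q+2)$ for all $l$.

Up to a constant matrix, $\Gamma_l$ is the sum over $\alpha\in I_l$ of the conditional covariances of $g_\alpha+\sum_{\beta\notin I_l}h_{\alpha\beta}$. Changing one $\xi_\beta$ alters it by at most $C\delta\sum_\alpha\|h_{\alpha\beta}\|_\infty\le C\delta^2$. By the Efron--Stein and Chebyshev inequalities, $\Gamma_l\succeq\lambda I/(4q+4)$ outside an event of probability $C\delta^2$. When this holds, Step 1 applies to $S-\E(S\mid\mathcal F_l)$, conditionally on $\mathcal F_l$.

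For convex $\mathcal A$, let $\mathcal A[y]$ be the set of points within distance $y$ of its boundary. It is a difference of two convex sets. A Gaussian law with covariance bounded below gives it mass at most $Cy$ (Bhattacharya and Ranga Rao, 1976, Section 3). Thus, for every $\mathcal F_l$-measurable $Y_l\ge0$,
\begin{equation}\label{anti}
P(S\in\mathcal A[Y_l])\le C(\delta+\E Y_l).
\end{equation}

\emph{Step 3: the remainder.} The operators $\E_l=\E(\cdot\mid\mathcal F_l)$ commute. Each term of $Y$ misses some group, so $\prod_{l=0}^q(\mathrm{Id}-\E_l)Y=0$. Hence $Y\le\sum_JY_J$, where $J$ runs over the nonempty subsets of $\{0,\dots,q\}$ and $Y_J=(\prod_{l\in J}\E_l)Y$. Each $Y_J$ is nonnegative, has mean $\E Y$, and is $\mathcal F_l$-measurable for $l\in J$.

If $|W-S|\le Y$ and exactly one of $W,S$ lies in $\mathcal A$, then $S\in\mathcal A[2^{q+1}Y_J]$ for some $J$. Now \eqref{anti} and Step 1 finish the proof.
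\end{proof}

\subsection{Proof of the main results}

\begin{proof}[Proof of Theorem \ref{main}(ii) and (iii)]
We have $2(1+|S|)\|\hat H-H\|\le\omega(1+|S|)^2+\|\hat H-H\|^2/\omega$. So on $\Omega$, Lemma \ref{expand} gives
\begin{equation}\label{Y}
|HT+S|\le Y:=C\bigl\{(1+|S|^2)(\hat\kappa+\omega)+\|\hat H-H\|^2/\omega+Q/\delta\bigr\}.
\end{equation}
By \eqref{mom} and $\delta\le C\omega$, both $\E\hat\kappa^2$ and $\E\|\hat H-H\|^2$ are at most $C\omega^2$. With $\E|S|^4\le C$, this gives $\E Y\le C(\omega+\gamma)$, which proves (ii).

Each term of $Y$ involves at most six units. For a quadratic loss, $S$ is a sum of terms of size $O(\delta/n)$ over the pairs of units in a common block. For the extrinsic loss, it is a sum of terms of size $O(\delta)$ over the units. So Lemma \ref{normal} applies with $W=-HT$, and proves (iii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(iv)]
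Sufficiency follows from (iii). For necessity, suppose that $\Delta\to0$. We pass to subsequences freely. We may exclude the slicing loss, for which $\omega\le\delta$.

\emph{Step 1: the rescaled criterion becomes quadratic.} By \eqref{a}, \eqref{U} and the Arzel\`a--Ascoli theorem, we may assume that $N\{F(\delta h)-F(0)\}\to G(h)$ locally uniformly, where $G$ is continuous and $0\le G(h)\le C|h|^2$. We may also assume that $H\to H_\infty$ and $\Sigma\to\Sigma_\infty$. Both limits are positive definite, by (R3) and (R4). The bounds \eqref{shell} hold for every $\rho\in[\delta,1]$. With \eqref{U} and $\gamma\to0$, they give
\[
N\{\hat F(\delta h)-\hat F(0)\}-S^\top h\longrightarrow G(h)
\]
locally uniformly in probability. The pairs $(S,T)$ are tight by Lemma \ref{expand}. Let $(S_\infty,T_\infty)$ be a limit in law. Then $S_\infty\sim N(0,\Sigma_\infty)$ by Lemma \ref{normal}, and $T_\infty$ almost surely minimizes $G(h)+S_\infty^\top h$.

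We now use the standard uniqueness argument for optimal couplings (cf.\ Knott and Smith, 1984). Since $\Delta\to0$, the vector $T_*=-H_\infty^{-1}S_\infty$ has the same law as $T_\infty$. Taking expectations in
\[
G(T_\infty)+S_\infty^\top T_\infty\le G(T_*)+S_\infty^\top T_*
\]
gives $\E T_*^\top H_\infty T_\infty\ge\E T_*^\top H_\infty T_*$. Hence $\E(T_\infty-T_*)^\top H_\infty(T_\infty-T_*)\le0$, and $T_\infty=T_*$ almost surely.

As $T_*$ has full support, $G(h')-G(h)\ge h^\top H_\infty(h'-h)$ for all $h,h'$. Exchanging $h$ and $h'$ shows that $G(h)-\frac12h^\top H_\infty h$ has increments $O(|h'-h|^2)$, so it vanishes. Consequently
\begin{equation}\label{flat}
\mathcal M_{\rho\delta}F-\tr H\longrightarrow0\qquad\text{for each fixed }\rho>0 .
\end{equation}

\emph{Step 2: mass near the axis contradicts \eqref{flat}.} By \eqref{a}, the function $a_{ij}$ is linear up to an error $C|v|^2\E s_{ij}^{-1}$. So, by part (i), $R$ in \eqref{split} is a quadratic form up to $O(|v|^3)$. From \eqref{split} and \eqref{cone},
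\[
\mathcal M_tF-\tr H=\avg_{i,j}\E\sum_\pm b_{ij}^\pm(\mathcal M_0q^\pm-\mathcal M_tq^\pm)+O(t).
\]
Consider the sign for which $s=d(X_{ij},\pm c_0)$. The other sign contributes $O(t)$. If $s\le t$, then \eqref{lap} and $\mathcal M_tq\le2m/t$ show that the difference in parentheses is at least $1/s-C/t$. If $s>t$, it is $O(t/s^2)$ by \eqref{b}.

Let $\zeta_N$ be the measure $\avg_{i,j}\E\{s_{ij}^{-1}1(s_{ij}/\delta\in\cdot)\}$ on the compact space $[0,\infty]$. With $t=\rho\delta$ we obtain
\[
\mathcal M_{\rho\delta}F-\tr H\ge C^{-1}\zeta_N[0,\rho)-C\int\min(y/\rho,\rho/y)\,d\zeta_N(y)-C\rho\delta .
\]
The masses of $\zeta_N$ are bounded by part (i), so we may assume that $\zeta_N\to\zeta$ weakly. By \eqref{flat}, $\zeta[0,\rho)\le C\int\min(y/\rho,\rho/y)\,d\zeta$. The integrand vanishes at $0$ and $\infty$, and tends to zero pointwise as $\rho\to\infty$. Hence $\zeta[0,\infty)=0$, and $\omega=\int(1+y)^{-1}d\zeta_N\to0$.
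\end{proof}

\begin{proof}[Proof of Corollary \ref{fixed}]
Constants may now depend on $K$ and on the law. Note that $\gamma\le\delta$. The proof of Theorem \ref{main}(i) used (R2) only to bound $b_{ij}^\pm$ and, for the extrinsic loss, $|\mu_j|$ from below. These bounds hold here, because $r_{ij}=r_j\in(0,\pi)$ and $r_j$ is unique. So $\E s_{1j}^{-1}<\infty$. It follows that (R2) holds for some $\lambda$, and that $\omega\to0$ by dominated convergence.

The function $f(X,\cdot)$ is $\sigma$-regular in $\theta$, with $\sigma=\min_js(X_j)$. Thus $A$ and $V$ exist, and by \eqref{b} the expected loss has a second-order expansion with Hessian $A$. If $A$ is nonsingular, it is positive definite. Uniqueness and compactness then give (R3).

The radius $\hat r_j$ is a bounded function of $\bar z_j(\hat v)$, namely $\psi^{-1}$ or the polar angle. This function is smooth near $\E\bar z_j(0)$. So on $\Omega$,
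\[
1+n|\hat\theta|^2\le Z:=C\Bigl\{1+|S|^2+n\sum_j|\bar z_j(0)-\E\bar z_j(0)|^2\Bigr\},\qquad \E Z^2\le C .
\]
In particular, outside an event of probability $C\delta$, $\hat\theta$ is an interior minimizer of $\avg_if(X_i,\cdot)$ with $|\hat\theta|<1$.

Put $S_*=\sqrt n\avg_i\nabla f(X_i,0)$. Define $\hat A$ and $\hat\kappa_*$ from the functions $f(X_i,\cdot)$ as $\hat H$ and $\hat\kappa$ were defined from the $k_{jii'}$. They obey \eqref{mom} up to constants. The last paragraph of the proof of Lemma \ref{expand} and the derivation of \eqref{Y} now give
\[
|\sqrt nA\hat\theta+S_*|\le C\{Z(\hat\kappa_*+\omega)+\|\hat A-A\|^2/\omega\}.
\]
The right side has mean $O(\omega)$, and each of its terms involves at most five observations. The classical central limit theorem gives \eqref{clt}, and Lemma \ref{normal} gives the rate.
\end{proof}

\begin{proof}[Proof of Corollary \ref{joint}]
The formula for $H$ is $\E D^2\hat F$. The vector $\nabla\hat F$ is the average over $j$ of the unbiased sample covariances of $z_{ij}$ and $\nabla z_{ij}$. The usual variance formula for a sample covariance gives $\Sigma$. For the rates, split the range of $s_{1j}$ dyadically. This gives $\omega\le CL\sum_tt^a\min(1/t,\delta/t^2)$, where $t$ runs over $2^{-p}\pi$, $p\ge0$.
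\end{proof}

\subsection{Proof of Theorem \ref{sharp}}

Let $\mathbf e_1,\dots,\mathbf e_m$ be the coordinate vectors at $c_0$. For a unit tangent vector $w$, put $x(t,w)=c_0\cos t+w\sin t$. At this point $\nabla d=-w$ and $D^2d=(I-ww^\top)\cot t$. In each example $X=\pm\tilde X$, with an independent fair sign. The best radius is then $\pi/2$ for every $c$, and $F(c)=\E\ell\{d(\tilde X,c),\pi/2\}$.

\begin{proof}[Proof of (i)]
\emph{The law.} Let $\tilde X$ be
\begin{itemize}
\item uniform on the equator of $c_0$, with probability $1-\epsilon$;
\item $x(t,\mathbf e_1)$ with $t\sim\nu$, with probability $\epsilon/8$; we call such points \emph{near};
\item $x(\pi/4,w)$, with probability $7\epsilon/8$. Here $w=-\mathbf e_1$ with probability $\frac4{7\pi}\int(\frac\pi2-t)\,d\nu<\frac27$, and $w$ is uniform otherwise.
\end{itemize}
The loss $f=\frac12(d-\pi/2)^2$ has gradient $(\pi/2-t)w$ at $x(t,w)$, so the mean gradients of the last two components cancel. By \eqref{a} and boundedness, they contribute at least $-C\epsilon L\dist(c)^2$ to $F(c)-F(c_0)$. The equator contributes at least $(1-\epsilon)\sin^2\{\dist(c)\}/(2m)$. So (R3) holds for a small $\epsilon=\epsilon(m,L)$. Condition (R2) is clear. Condition (R4) follows from \eqref{HS} and the uniform part of $w$.

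Suppose that $\Delta+\delta=o(\omega)$ along a subsequence. Write $O_1(y)$ or $o_1(y)$ for a variable $W$ such that $\E|W|1_\Omega$ is $O(y)$ or $o(y)$. Remove from $\Omega$ the event, of probability $\epsilon^n$, that no observation lies on the equator. Then $P(\Omega^c)=o(\omega)$. On $\Omega$, Theorem \ref{main}(i) applied to the empirical law shows that $\hat c\ne\pm X_i$ for all $i$. So $\nabla\hat F(\hat v)$ exists and is zero.

\emph{Step 1: $\eta=o(\omega)$.} The criterion $\hat F$ is proportional to $\avg_if(X_i,v)-\frac12\{\bar d(v)-\pi/2\}^2$, where $\bar d=\avg_id(X_i,\cdot)$. By \eqref{a},
\[
|\bar d(\hat v)-\tfrac\pi2|\le|\bar d(0)-\tfrac\pi2|+|\hat v|,\qquad |\nabla\bar d(\hat v)|\le|\nabla\bar d(0)|+C(|\hat v|+\delta)\hat J .
\]
Both $\bar d(0)-\pi/2$ and $\nabla\bar d(0)$ are means of bounded centered variables. So the second term of the criterion has gradient $O_1(\delta^2)$ at $\hat v$, and $S=\sqrt n\avg_i\nabla f(X_i,0)+O_1(\delta)$.

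For a near point, $f=\frac12\tilde d^2-\frac\pi2\tilde d+\frac{\pi^2}8$, where $\tilde d=d(\tilde X,\cdot)$. Here $\partial_1\tilde d(0)=-1$, and the first row of $D^2\tilde d(0)$ vanishes. The function $\tilde d^2$ for near points, and $f$ for the other points, have bounded third derivatives on $|v|\le1/4$. So the first coordinate of $\nabla\hat F(\hat v)=0$ reads
\begin{equation}\label{first}
(HT)_1=-S_1+\frac\pi{2\sqrt n}\sum_{i\ \rm near}\{1+\partial_1\tilde d_i(\hat v)\}+O_1(\delta).
\end{equation}

Let $|v|\le1/4$ and $c=\Exp v$. The spherical gradient of $\tilde d$ at $c$ is the unit vector $y=(c\cos\tilde d-\tilde X)/\sin\tilde d$. The vector $y'=\partial_1\Exp v$ has length at most one. Hence $1+\partial_1\tilde d=1+y^\top y'\ge\frac12|y+y'|^2$. The $\mathbf e_2$-component of $y$ is $v_2\cot\tilde d\,\sin|v|/|v|$, and that of $y'$ is at most $|v_2|/12$ in size. Since $\tilde d\le t+|v|<\pi/4$,
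\[
1+\partial_1\tilde d(v)\ge C^{-1}v_2^2/(t+|v|)^2 .
\]
The middle term of \eqref{first} is therefore at least $C^{-1}\hat\eta\,T_2^2/(1+|T|)^2$, where $\hat\eta=n^{-1}\sum_{i\ \rm near}\delta(t_i+\delta)^{-2}$. As in \eqref{mom}, $\hat\eta=\eta+O_1(\sqrt{\delta\omega})=\eta+o_1(\omega)$.

By Theorem \ref{main}, $S$ is tight and $T$ has a nondegenerate Gaussian limit. The function $\arctan$ is bounded and Lipschitz, with positive derivative. Hence
\[
\E\arctan\{(HT)_1\}-\E\arctan(-S_1)\ge C^{-1}\eta-o(\omega).
\]
The left side is $O(\Delta+\delta)$, by the definition of $\Delta$ and Lemma \ref{normal}. So $\eta=o(\omega)$.

\emph{Step 2: the variance is wrong.} Lemma \ref{expand} and \eqref{mom} now give $S+(\E\hat H)T=o_1(\omega)$. Write $d,d'$ for the distance functions of two observations, so that $k=\frac14(d-d')^2$. Since $P(s\le\delta)\le C\delta$, symmetry and $\E d'=\pi/2$ give
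\[
\E\hat H-H=-\E\{(d-d')D^2d\,1_{\sigma\le\delta}\}+O(\delta)=\tfrac\pi2\E(s^{-1}1_{s\le\delta})\,\Pi+O(\delta),
\]
where $\Pi=I-\mathbf e_1\mathbf e_1^\top$. Comparing the integrands shows that $|\omega-\E(s^{-1}1_{s\le\delta})|\le2\eta$. Thus
\[
HT=-\Lambda S+o_1(\omega),\qquad \Lambda=I-\tfrac\pi2\omega\Pi H^{-1}.
\]
For large $n$ we have $0<\det\Lambda\le1-\omega/C$. So some unit vector $u$ satisfies $u^\top\Lambda\Sigma\Lambda^\top u\le(1-\omega/C)\,u^\top\Sigma u$.

Now $\E\exp\{-(u^\top HT)^2\}$ equals $(1+2u^\top\Sigma u)^{-1/2}+O(\Delta)$. By the last display and Lemma \ref{normal}, it also equals $(1+2u^\top\Lambda\Sigma\Lambda^\top u)^{-1/2}+o(\omega)$. This contradicts $\Delta=o(\omega)$.
\end{proof}

\begin{proof}[Proof of (ii)]
Let $\tilde X=x(t,w)$ be uniform on the equator with probability $1-\epsilon$. Let $t=\pi/6$ and $t=\pi/3$ each have probability $\epsilon/2$. In these two cases let $w$ be $\mathbf e_1$ and $-\mathbf e_1$, respectively, with probability $1/(4\cos t)$, and uniform otherwise. Then
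\[
\E(w\cos t)=0,\qquad \beta:=\E(w\cos t\sin t)/\E\sin t\ne0 .
\]
Here $F=1-\E\sin d$ has zero gradient at $c_0$, and (R2) and (R3) hold for small $\epsilon$, as in (i). Also $S=-\sqrt N\avg_{i,j}\nabla\sin d_{ij}$, and $\Sigma=\E(ww^\top\cos^2t)$ is positive definite.

On $|v|\le1/4$, all $\sin d_{ij}$ are bounded below, so $\hat F$ has bounded third derivatives there. Moreover $D^2\hat F\to H$ in probability, and $\hat v\to0$ in probability by \eqref{cons}, which holds for every fixed $\rho_0$.

Write $\bar z_j=(a_j,b_j)$. At $v=0$, the variables $a_j$, $\nabla a_j$, $\nabla b_j$ and $b_j-\E\sin t$ are means of $n$ bounded centered terms. Hence
\[
\nabla|\bar z_j|=\frac{a_j\nabla a_j+b_j\nabla b_j}{|\bar z_j|}=\nabla b_j+\frac{a_j\nabla a_j}{\E\sin t}+\varepsilon_j,\qquad \E|\varepsilon_j|=O(n^{-3/2}).
\]
The middle term on the right has mean $\beta/n$ and variance $O(n^{-2})$. So $\sqrt N\,\nabla\hat F=S-\sqrt{K/n}\,\beta+o_P(1)$. Taylor's theorem gives $HT=-S+\sqrt\tau\,\beta+o_P(1)$.
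\end{proof}

\begin{proof}[Proof of (iii)]
Let $c_0=(0,0,1)$. Spread masses $p_1,p_2,p_3$ evenly over the three sets
\[
\{(\pm1,0,0)\},\qquad\{(0,\pm\cos\epsilon,\pm\sin\epsilon)\},\qquad\{(\pm1,0,\pm1)/\sqrt2\},
\]
where $p_1>p_2=\pi p_3/4>0$. Then $2F(c)=\E\arcsin^2(X^\top c)$. The function $g(y)=\arcsin^2\sqrt y$ is strictly convex, with $g'(0)=1$ and $g'(1/2)=\pi/2$.

First let $\epsilon=0$. Convexity of $\arcsin^2$ gives $2F(c)\ge p_1g(c_1^2)+p_2g(c_2^2)+p_3g(c_3^2/2)$, with equality when $c_1=0$. Using the tangents of $g$ at $0$ and $1/2$,
\[
2F(c)-2F(c_0)\ge(p_1-p_2)c_1^2+p_2\{g(c_2^2)-c_2^2\}.
\]
So $\pm c_0$ are the only minimizers. Along $c=(0,\sin\phi,\cos\phi)$ we have $F(c)-F(c_0)=O(\phi^4)$.

Now let $\epsilon>0$ be small. Along this circle and near $c_0$, $F$ changes only by the constant $p_2\epsilon^2/2$. In the coordinates $(c_1,\phi)$, where $\tan\phi=c_2/c_3$, it remains even and strictly convex in $c_1$ on a fixed neighborhood of $c_0$. Away from $\pm c_0$, it changes uniformly little. So $\pm c_0$ remain the only minimizers, and $A$ is singular.

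The scores $(d-\pi/2)(\nabla d,-1)$ have mean zero and span $\mathbb R^3$, so $V$ is nonsingular. The left side of \eqref{clt} lies in the range of $A$, so \eqref{clt} fails.
\end{proof}

\end{document}
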